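# Determining Phase Dynamics from the Spike-Triggered Average at Any Noise Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a regularly firing neuron and a weak stimulus, the spike-triggered average (STA) is known to be proportional to the derivative of the phase-resetting curve (PRC). We find the exact relation, at any stimulus strength, for smooth one-dimensional neurons driven by Gaussian white noise of known intensity. We assume that the sensitivity to the stimulus vanishes at the spike and has only zeros of finite order, at which the drift is positive. We then prove that the relation is one-to-one: the STA on any open interval of lags, together with the firing rate, determines the neuron up to a change of its phase variable. For the standard phase model, such a segment alone determines the whole PRC. The class includes type I and type II oscillators and excitable neurons that fire only because of the noise. This is a uniqueness theorem for exact data; we do not prove a stability estimate.

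---

How much of a neuron's dynamics can be read from its code? Ermentrout, Galán and Urban [1] showed that, for a weakly perturbed oscillator, integrating the STA gives the PRC. In their simulations of phase models this reconstruction deteriorated as the stimulus grew, and it broke down once the coefficient of variation (CV) of the interspike intervals passed about 0.4. Either strong noise erases the dynamics from the STA, or the dynamics remain there in a form that integration does not recover. Here we prove that the second alternative holds for the one-dimensional neurons defined below. We first derive an exact formula for the STA. We then show that any segment of it, however short, determines the equation of the neuron up to a change of variable.

We consider neurons of the form
$$
d\theta=f(\theta)\,dt+g(\theta)\circ dW,\tag{1}
$$
where $W$ is a Brownian motion, the equation is read in the Stratonovich sense, and the stimulus is $\sigma\dot W$ with $\sigma>0$ known. A spike occurs whenever $\theta\in\mathbb R$ reaches a multiple of $\Theta>0$. Throughout we assume:

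**(H)** *The functions $f,g$ are $C^\infty$ and $\Theta$-periodic, $g(0)=0$, every zero of $g$ has finite order, and $f>0$ at every zero of $g$.*

The phase model of [1], with PRC $\Delta$, is the case $f=1$, $g=\sigma\Delta$. We allow both $f$ and $g$ to change sign. Each zero $z$ of $g$ is crossed at most once, and in the forward direction. Indeed, $\theta-z$ solves a linear Itô equation with bounded random coefficients and constant forcing $f(z)>0$, so it is a positive process times a strictly increasing one. The spike times $\tau_j$ are therefore well defined.

Since white noise has no pointwise values, we define the STA through its integral. In the stationary state, put
$$
G(t)=\big\langle W(\tau_j)-W(\tau_j-t)\big\rangle,\qquad \mathrm{STA}(t)=\sigma G'(t),\qquad t\ge0.\tag{2}
$$
The brackets denote the average over all spikes, that is, the Palm expectation. Spike counts in bounded intervals have finite moments, so $G$ is finite and continuous. Its differentiability is proved below.

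*Theory-* We begin by choosing a coordinate. An invariant law of (1) on the circle exists by compactness. It has a smooth density $\rho$ by Hörmander's theorem [2], since $f$ and $g$ have no common zero. Its flux is a constant:
$$
f\rho-\tfrac12 g(g\rho)'=r.\tag{3}
$$
A solution with zero flux satisfies $g\rho=C\exp\int 2f/g^2$ between consecutive zeros of $g$. This is unbounded at the right endpoint unless $C=0$. Hence $r\neq0$ and $\rho$ is unique. Evaluating (3) at $\theta=0$ gives $r>0$. Also $\rho>0$, because $\rho=\rho'=0$ at a point would give $r=0$.

Set $T=1/r$ and define
$$
x=h(\theta)=\frac1r\int_\theta^0\rho,\qquad Z(h(\theta))=\frac{g(\theta)\rho(\theta)}{r}.\tag{4}
$$
We call $Z$ the *effective PRC*. It is smooth and $T$-periodic, $Z(0)=0$, and all its zeros have finite order. By (3), equation (1) becomes
$$
dx=-\big(1-\tfrac12ZZ'\big)\,dt-Z\circ dW.\tag{5}
$$
Spikes occur when $x$ passes down through a multiple of $T$, and the stationary law of $x$ modulo $T$ is uniform.

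Fix $t>0$ and take $W(0)=0$. Let $u_v$ be the position at time $t-v$ of the trajectory of (5) that is at $0$ at time $t$. The inverse of a Stratonovich flow solves the time-reversed equation [3]. With $\tilde W_v=W(t)-W(t-v)$, that equation has the Itô form
$$
du=dv+Z(u)\,d\tilde W,\qquad u_0=0.\tag{6}
$$
The flow preserves order, so the level $kT$ is crossed during $(0,t]$ exactly when $kT<x(0)\le kT+u_t$. Since $x(0)$ is uniform modulo $T$ and independent of the later stimulus, the number $N_t$ of spikes in $(0,t]$ satisfies
$$
\mathbb E\,[\,N_t\mid W(v),\ 0\le v\le t\,]=r\,u_t .
$$
Thus $r$ is the firing rate, and
$$
\mathbb E\,[N_tW(t)]=r\,\mathbb E\,[u_t\tilde W_t]=r\int_0^t\mathbb E\,Z(u_v)\,dv .
$$
On the other hand, $N_tW(t)=\sum_{0<\tau_j\le t}W(\tau_j)+\int_0^tN_{v-}\,dW(v)$. The integral has mean zero, and by Campbell's formula the sum has mean $r\int_0^tG(v)\,dv$. Comparing the two expressions gives the first result.

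**Theorem 1.** *For every neuron satisfying (H),*
$$
G(t)=\mathbb E\,Z(u_t),\qquad \mathrm{STA}(t)=\sigma\frac{d}{dt}\,\mathbb E\,Z(u_t).\tag{7}
$$

The generator of (6) is
$$
L=\partial_x+a\,\partial_x^2,\qquad a=\tfrac12Z^2 .
$$
Hence $G^{(n)}(t)=\mathbb E\,(L^nZ)(u_t)$, and the STA is smooth and bounded.

We turn to the inverse problem. Take two neurons satisfying (H), labeled $i=1,2$, whose STAs agree on an interval $(t_0,t_1)$ with $0\le t_0<t_1$. We shall show in six steps that
$$
D=Z_1-Z_2
$$
vanishes. There are two obstacles. The unknown function enters (7) both as the observable and as the noise amplitude. In addition, $L$ degenerates at every zero of $Z$, including the starting point of $u$.

We use three standard facts about entire functions [4].

- (E1) A function of order less than one that is bounded on a line is constant.
- (E2) An entire quotient of two functions of order less than one has order less than one.
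- (E3) A function of exponential type at most $t_0$ that is $O(e^{-t's})$ as $s\to+\infty$, for some $t'>t_0$, is zero.

**Step 1: entire solutions.** Call an open interval between consecutive zeros of $Z$ a *lobe*. For $F$ continuous and $x$ in a lobe with left endpoint $z$, put
$$
(JF)(x)=\int_z^x\exp\Big(-\int_y^x\frac1a\Big)F(y)\,\frac{dy}{a(y)},\qquad (KF)(x)=\int_0^xJF .\tag{8}
$$
The weight defining $J$ has mass one, because $1/a$ is not integrable at $z$. For the same reason, $JF$ is the only solution of $aV'+V=F$ in the lobe that is bounded near $z$. Moreover $|K^nF(x)|\le \sup|F|\,x^n/n!$. Therefore
$$
w(x,s)=\sum_{n\ge0}s^nK^n1,\qquad v(x,s)=-\sum_{n\ge0}s^nK^{n+1}Z
$$
are entire in $s$. In each lobe they solve $Lw=sw$ and $Lv=sv-Z$. We claim that for some $\alpha<1$,
$$
|w(x,s)|+|v(x,s)|\le Ce^{C|s|^\alpha}\tag{9}
$$
uniformly for $x$ in any bounded interval.

Let $y$ be either function, let $|s|$ be large, and put $m(x)=1+\sup_{[0,x]}|y|$. By (8), $|y'|\le C|s|m$. Across the $\delta$-neighborhood of a zero, $m$ therefore grows by a factor of at most $e^{C\delta|s|}$.

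Outside these neighborhoods $a\ge c\,\delta^{2p_*}$, where $p_*$ is the largest order of a zero. There $(y,|s|^{-1/2}y')$ solves a linear system whose coefficients and forcing are $O(\delta^{-2p_*}|s|^{1/2})$. Across each such interval, $m$ grows by a factor of at most $C|s|^{1/2}\exp(C\delta^{-2p_*}|s|^{1/2})$. There are finitely many intervals. Taking $\delta=|s|^{-1/(4p_*+2)}$ proves (9) with $\alpha=1-1/(4p_*+2)$.

Now let $R(x,s)=\int_0^\infty e^{-st}\,\mathbb E_xZ(u_t)\,dt$, where $u$ starts at $x$. By (7), $R(0,s)$ is the Laplace transform $\hat G(s)$ of $G$. For large $\operatorname{Re}s$, the function $R$ is $C^2$ in $x$ and solves Kolmogorov's equation $LR=sR-Z$. Thus $R'=J(sR-Z)$, which gives
$$
R(x,s)=\hat G(s)\,w(x,s)+v(x,s).\tag{10}
$$

**Step 2: one segment determines the whole STA.** Since $R(T,s)=R(0,s)$, equation (10) gives
$$
\hat G(s)=\frac{v(T,s)}{1-w(T,s)},\qquad w(T,s)=1+Ts+\cdots .
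$$
The Laplace transform of the bounded function $G_1'-G_2'$ is therefore a quotient $P/Q$ of entire functions of order less than one, with $Q\not\equiv0$.

Write this transform as $F_0+F_1$, the contributions of $[0,t_0]$ and $[t_1,\infty)$. The entire function $P-QF_0$ has exponential type at most $t_0$. It equals $QF_1$, which is $O(e^{-t's})$ on the positive axis for every $t'<t_1$. By (E3) it vanishes, so $F_1=0$ and $F_0=P/Q$. Now $F_0$ is bounded on the imaginary axis and tends to zero along it, so (E2) and (E1) give $F_0=0$. As $G_i(0)=0$, we conclude that $G_1=G_2$ on $[0,\infty)$.

It follows that $D$ is *flat* at $0$, meaning that all its derivatives vanish there. To see this, suppose $D=O(x^n)$, which holds for $n=1$. Then $a_1-a_2=O(x^{n+1})$, and
$$
L_1^nZ_1-L_2^nZ_2=L_1^nD+\sum_{j=0}^{n-1}L_1^j\big[(a_1-a_2)(L_2^{n-1-j}Z_2)''\big].
$$
The operator $a_1\partial_x^2$ does not lower the order of vanishing at $0$, so $L_1$ lowers it by at most one. The sum therefore vanishes at $0$, and $L_1^nD(0)=D^{(n)}(0)$. The left side at $0$ is $G_1^{(n)}(0)-G_2^{(n)}(0)=0$. Hence $D=O(x^{n+1})$, which completes the induction.

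**Step 3: passing from $w$ to $Z$.** Fix $x\geq0$. Suppose that a finite signed measure $\nu$ with bounded support in $[0,\infty)$ satisfies
$$
w_1(x,s)-w_2(x,s)=s^2\int w_2(y,s)\,\nu(dy)\qquad\text{for all }s.\tag{11}
$$
We claim that
$$
D(x)=\int L_2^2Z_2\,d\nu,\qquad\text{and hence}\qquad |D(x)|\le C\|\nu\|,\tag{12}
$$
where $\|\nu\|$ is the total variation. Consider
$$
\Phi(s)=R_1(x,s)-R_2(x,s)-\int\big[s^2R_2-sZ_2-L_2Z_2\big]\,d\nu .
$$
Substitute (10). The terms containing $\hat G_1=\hat G_2$ cancel by (11), so $\Phi$ extends to an entire function of order less than one.

By Itô's formula, the bracket is the Laplace transform of the bounded function $\mathbb E_y(L_2^2Z_2)(u_t)$. Hence $|\Phi(s)|\le C/\operatorname{Re}s$ in a right half-plane, and (E1) gives $\Phi=0$. Letting $s\to+\infty$ in $s\Phi(s)=0$ proves (12).

It remains to construct such a measure and to bound it in terms of $D$. This rests on the following estimate, whose constant does not depend on the size of the potential $q$.

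**Step 4: an estimate for a wave equation.** Let $q$ be $C^1$, nonincreasing and convex on $(-\infty,\ell]$. Let $U$ be a smooth solution, for $0\le X\le\ell$, of
$$
U_{XX}-U_{YY}+\big(q(Y)-q(X)\big)U=b(X,Y)\,U,\qquad U(0,\cdot)=0,\quad U_X(0,\cdot)=\varphi,\tag{13}
$$
with $\varphi\in C_c^\infty(-\infty,0)$. By finite speed of propagation, $U$ has compact support contained in $\{Y<X\}$. Suppose that $|b(X,Y)|\le B(X)$ for $Y\le X$, and put $H=\int_0^\ell(\ell-X)B(X)\,dX$. We claim that
$$
\sup_Y|U(\ell,Y)|\le\sqrt\ell\,\|\varphi\|_2\Big(1+\ell e^H\int_0^\ell B\Big).\tag{14}
$$

Put $V(X,\beta)=U(X,X-\beta)$ and $\mu=q(X-\beta)-q(X)$ for $\beta\ge0$. The assumptions on $q$ give $\mu\ge0$ and $\mu_X\le0$. The equation reads $V_{XX}+2V_{X\beta}+\mu V=bV$. Multiplying by $2V_X$ gives
$$
\partial_X\big(V_X^2+\mu V^2\big)+2\,\partial_\beta\big(V_X^2\big)\le2B\,|V|\,|V_X| .\tag{15}
$$
Let $n(X)=\|V(X,\cdot)\|_2$ and $\mathcal E(X)=\|\varphi\|_2+\int_0^XBn$. Integrating (15) over $\beta>0$ shows that $\int(V_X^2+\mu V^2)\,d\beta\le\mathcal E(X)^2$. Consequently
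$$
n(X)\le\int_0^X\mathcal E\le\ell\|\varphi\|_2+\int_0^X(\ell-t)B(t)n(t)\,dt .
$$
Gronwall's inequality gives $n\le\ell e^H\|\varphi\|_2$, so $\mathcal E(\ell)\le\|\varphi\|_2(1+\ell e^H\int_0^\ell B)$.

Finally, integrating (15) over $(0,\ell)\times(0,\beta)$ gives
$$
2\int_0^\ell V_X(X,\beta)^2\,dX\le\|\varphi\|_2^2+2\int_0^\ell Bn\,\mathcal E=\mathcal E(\ell)^2 .
$$
Since $V(0,\beta)=0$, the Cauchy–Schwarz inequality yields (14).

**Step 5: construction of the measure.** Suppose that $D$ does not vanish on $[0,\infty)$. Let $x_0\ge0$ be the largest number such that $D=0$ on $[0,x_0]$. Then $w_1=w_2$ on $[0,x_0]$. Also $D$ is flat at $x_0$, by Step 2 if $x_0=0$ and by smoothness otherwise.

From now on we measure position from the last zero of $Z_2$ in $[0,x_0]$, and we write $p$ for the order of that zero. Thus either $x_0=0$, or $x_0$ lies inside the lobe that begins at $0$. We consider $x>x_0$ close to $x_0$.

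The difference $d=w_1-w_2$ has bounded derivative and solves $L_1d-sd=-(a_1-a_2)w_2''$. The right side is bounded, because $a_2w_2''=sw_2-w_2'$ and $(a_1-a_2)/a_2$ are bounded. Hence $d=K_1\big(sd-(a_1-a_2)w_2''\big)$. Summing the Neumann series gives
$$
w_1(x,s)-w_2(x,s)=-\int_{x_0}^x\Gamma(x,\xi)\,(a_1-a_2)(\xi)\,w_2''(\xi,s)\,d\xi .\tag{16}
$$
Here $\Gamma$ is the kernel of $\sum_{n\ge0} s^nK_1^{n+1}$. As a function of $x\ge\xi$ it solves $L_1\Gamma=s\Gamma$, with $\Gamma=0$ and $a_1\partial_x\Gamma=1$ at $x=\xi$.

Fix $\xi\in(x_0,x)$ and make the Liouville transformations
$$
X_i(y)=\int_\xi^ya_i^{-1/2},\qquad A_i(y)=\int_\xi^y\frac1{a_i},\qquad\gamma_i=e^{A_i/2}a_i^{-1/4}.
$$
Each $X_i$ maps the lobe of $Z_i$ onto $\mathbb R$. If $L_iF=sF$, then $\psi=\gamma_iF$ solves $d^2\psi/dX_i^2=(q_i+s)\psi$, where
$$
q_i=\frac{(1-a_i'/2)(1-3a_i'/2)-a_ia_i''}{4a_i}.\tag{17}
$$
Write $\tilde q_i=q_i\circ X_i^{-1}$ and $\ell=X_1(x)$. Then
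$$
\Gamma(x,\xi)=\frac{S(\ell)}{a_1(\xi)^{3/4}\gamma_1(x)},\qquad S''=(\tilde q_1+s)S,\quad S(0)=0,\quad S'(0)=1 .
$$

Next, the bounded function $V=a_2w_2''=sw_2-w_2'$ satisfies $a_2V'+V=s^2a_2J_2w_2$. So $V=s^2J_2(a_2J_2w_2)$, and exchanging the two integrals gives
$$
a_2(\xi)w_2''(\xi,s)=s^2\int_0^\xi(\xi-y)\,e^{A_2(y)}w_2(y,s)\frac{dy}{a_2(y)}=s^2\int_{-\infty}^0\varphi\,\psi\,dY .
$$
In the last expression $Y=X_2(y)$, $\varphi=(\xi-y)\gamma_2$ and $\psi=\gamma_2w_2$. Since $a_2(y)\le Ca_2(\xi)$ for $0<y\le\xi$, we have $A_2(y)\le-(\xi-y)/(Ca_2(\xi))$. Integration by parts then gives
$$
\|\varphi\|_2^2=2\int_0^\xi(\xi-y)e^{A_2(y)}dy\le Ca_2(\xi)^2 .\tag{18}
$$

Let $U$ solve
$$
U_{XX}-\tilde q_1(X)U=U_{YY}-\tilde q_2(Y)U,\qquad U(0,\cdot)=0,\quad U_X(0,\cdot)=\varphi,\tag{19}
$$
with $\varphi$ extended by zero to $Y>0$. This solution does not depend on $s$.

First replace $\varphi$ by a function in $C_c^\infty(-\infty,0)$. Two integrations by parts show that $\int U(X,Y)\psi(Y)\,dY$ solves the equation for $S$, with initial data $0$ and $\int\varphi\psi$. Therefore
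$$
S(\ell)\int_{-\infty}^0\varphi\,\psi\,dY=\int_{-\infty}^\ell U(\ell,Y)\,\psi(Y)\,dY .
$$
In Step 6 we write (19) in the form (13). By (14), the map $\varphi\mapsto U(\ell,\cdot)$ then extends continuously from $L^2(-\infty,0)$ to bounded functions. Since $\psi\in L^1\cap L^2(-\infty,\ell)$, the identity holds for the original $\varphi$ as well.

Combining these formulas, we obtain
$$
\Gamma(x,\xi)\,a_2(\xi)w_2''(\xi,s)=s^2\int w_2(y,s)\,\nu_\xi(dy),\qquad 
\nu_\xi(dy)=\frac{U(\ell,X_2(y))\,\gamma_2(y)}{a_1(\xi)^{3/4}\gamma_1(x)}\,\frac{dy}{\sqrt{a_2(y)}} .
$$
The measure $\nu_\xi$ is supported in $[0,\tilde x]$, where $\tilde x$ is defined by $X_2(\tilde x)=X_1(x)$. It is measurable in $\xi$, since the approximations of $\varphi$ can be chosen continuously in $\xi$. Using $\int_0^{\tilde x}e^{A_2/2}a_2^{-1}\,dy=2e^{A_2(\tilde x)/2}$, we find
$$
\|\nu_\xi\|\le2\,a_1(\xi)^{-3/4}\,a_1(x)^{1/4}\Big(\max_{[0,\tilde x]}a_2\Big)^{1/4}e^{(A_2(\tilde x)-A_1(x))/2}\,\sup_Y|U(\ell,Y)| .\tag{20}
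$$
By (16), the measure
$$
\nu=-\int_{x_0}^x\frac{a_1-a_2}{a_2}(\xi)\,\nu_\xi\,d\xi
$$
satisfies (11), provided the integral converges in total variation.

**Step 6: the size of the measure.** We show that, with a constant independent of $x$ near $x_0$,
$$
\|\nu\|\le\int_{x_0}^x\frac{|a_1-a_2|}{a_2}(\xi)\,\|\nu_\xi\|\,d\xi\le C\int_{x_0}^x\Big(\frac x\xi\Big)^{2p}|D(\xi)|\,d\xi .\tag{21}
$$
Near $0$, each of $y^{-p}\sqrt{a_2}$ and $y^{2p}q_2$ is smooth and positive, by (17). Since $d/dY=\sqrt{a_2}\,d/dy$, it follows that
$$
\frac{dq_2}{dY}\sim-c_1y^{-p-1},\qquad\frac{d^2q_2}{dY^2}\sim c_2y^{-2}\qquad(y\downarrow0),
$$
with $c_1,c_2>0$. So $\tilde q_2$ is decreasing and convex on the image of some interval $(0,y_*]$ that does not depend on $\xi$.

Suppose first that $x_0>0$, and take $y_*<x_0$. Let $q$ equal $\tilde q_2$ to the left of $X_2(y_*)$, and continue it by its tangent line to the right. Then (19) has the form (13) with
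$$
b=(\tilde q_1-q)(X)-(\tilde q_2-q)(Y).
$$
The points $\xi$, $x$ and $\tilde x$ stay in a compact part of the lobe. Thus $b$, $\ell$ and, by (14) and (18), every factor in (20) are uniformly bounded. Since $|a_1-a_2|/a_2\le C|D|$ there, (21) follows.

Now suppose that $x_0=0$, and take $x\le1$. Both $a_i(y)$ are comparable to $y^{2p}$. Because $D$ is flat, the differences
$$
a_1^{-1/2}-a_2^{-1/2},\qquad a_1^{-1}-a_2^{-1},\qquad q_1-q_2
$$
are $O(y^M)$ for every $M$. For $\eta\in[\xi,x]$, define $\tilde\eta$ by $X_2(\tilde\eta)=X_1(\eta)$, that is,
$$
\int_\eta^{\tilde\eta}a_2^{-1/2}=\int_\xi^\eta\big(a_1^{-1/2}-a_2^{-1/2}\big).
$$
This gives the first estimate below. The other two follow from it, because $1/a_2$ and $q_2'$ grow only polynomially at $0$. For every $M$, uniformly in $\xi$,
$$
\tilde\eta-\eta=O(\eta^M),\qquad A_2(\tilde\eta)-A_1(\eta)=O(\eta^M),\qquad q_1(\eta)-q_2(\tilde\eta)=O(\eta^M).
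$$

For small $x$ we may therefore apply Step 4 with $q=\tilde q_2$, $b=\tilde q_1(X)-\tilde q_2(X)$ and $B(X_1(\eta))=C\eta^{2p}$. We have $dX_1\le C\eta^{-p}d\eta$ and $\ell-X_1(\eta)\le C\eta^{-p}$, so
$$
H\le C,\qquad\int_0^\ell B\le Cx^p,\qquad\ell\le C\xi^{-p}.
$$
By (14) and (18), $\sup_Y|U(\ell,Y)|\le C\xi^{3p/2}(x/\xi)^p$. Then (20) gives $\|\nu_\xi\|\le Cx^p(x/\xi)^p$. Since $|a_1-a_2|/a_2\le C|D(\xi)|\xi^{-p}$ at $\xi$, we again obtain (21).

In both cases (12) and (21) give
$$
x^{-2p}|D(x)|\le C\int_{x_0}^x\xi^{-2p}|D(\xi)|\,d\xi .
$$
The integrand is bounded, so Gronwall's inequality makes $D$ vanish on an interval to the right of $x_0$. This contradicts the choice of $x_0$. Returning to the original origin, we have $Z_1=Z_2$ on $[0,\infty)$, and hence on $\mathbb R$, because both functions are periodic.

We can now compare the neurons. Both are equation (5) with the same $Z$, and they can differ only in the spacing $T_i$ of their spike levels. Each $T_i$ is an integer multiple of the least period of $Z$. If $f_1=f_2=1$, the change of variable $h_2^{-1}\circ h_1$ fixes $0$ and has derivative one, so it is the identity. We have proved the main result.

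**Theorem 2.** *Let two neurons satisfy (H) and be driven by white noise of the same strength $\sigma>0$. Their STAs agree on some nonempty open interval of positive lags if and only if their effective PRCs are equal. In that case:*

1. *If their firing rates are equal, they are the same neuron up to a smooth increasing change of phase that preserves the spike levels.*
2. *In general, up to such a change, neuron $i$ is obtained from one common neuron by keeping every $k_i$-th spike, for some positive integer $k_i$.*
3. *If they are phase models $d\theta=dt+\sigma\Delta_i(\theta)\circ dW$, then $\Delta_1=\Delta_2$ on $\mathbb R$.*

The ambiguity in the second statement does occur, since (7) does not involve $T$. For the phase model, (4) and (5) return the PRC explicitly from $Z$:
$$
\theta=-\int_0^x\frac{dy}{1-\frac12Z(y)Z'(y)},\qquad\sigma\Delta(\theta)=\frac{Z(x)}{1-\frac12Z(x)Z'(x)} .
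$$

The theorem also allows intrinsic white noise of known relative strength that enters in the same way as the stimulus. If $W$ in (1) is replaced by $\kappa W+\sqrt{1-\kappa^2}\,W'$, with $W'$ independent and $0<\kappa\le1$, then the STA is simply multiplied by $\kappa$.

*Examples-* The curves $\Delta=\sin\theta$ and $\Delta=1-\cos\theta$ simulated in [1] both satisfy (H). At every noise strength, each is therefore distinguished by its STA from every other PRC satisfying (H).

To recover the weak-noise law, take $f=1$, $g=\sigma\Delta$ and $y=g\rho/r$. Equation (3) gives $y=g+\frac12g^2y'$ and $\rho/r=1+\frac12gy'$. Differentiating the first relation and evaluating at a maximum of $|y'|$ shows that $y'=O(\sigma)$. Thus $\rho/r=1+O(\sigma^2)$, while $u_t-t$ has standard deviation $O(\sigma)$. For fixed $t$, equation (7) becomes
$$
G(t)=\sigma\Delta(-t)+O(\sigma^2),
$$
which is the integrated form of $\mathrm{STA}(t)=-\sigma^2\Delta'(-t)$.

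Equation (7) also bounds the error of plain integration in terms of the CV. Let $\tau$ be the time at which $u$ reaches $T$. The event $u_t\ge T$ says that the trajectory of (5) started at $T$ has reached $0$ by time $t$. So $\tau$ has the law of an interspike interval, and optional stopping gives $\mathbb E\int_0^\tau Z(u_v)^2dv=T^2\,\mathrm{CV}^2$.

By Lorden's renewal bound [5], the mean number of cycles begun by time $t$ is at most $t/T+1+\mathrm{CV}^2$. Wald's identity then gives $\operatorname{Var}u_t\le(2+\mathrm{CV}^2)\,T^2\,\mathrm{CV}^2$ for $t\le T$. Since $\mathbb Eu_t=t$, Taylor's formula yields, at any noise strength,
$$
\Big|\frac1\sigma\int_0^t\mathrm{STA}-Z(t)\Big|\le\big(1+\tfrac12\mathrm{CV}^2\big)\,\mathrm{CV}^2\,T^2\max|Z''|,\qquad0\le t\le T.
$$

The same observation about $\tau$ shows that a neuron and its mirror image, with coefficients $f(-\theta)$ and $g(-\theta)$, have the same interval distribution. Spike trains recorded without the stimulus cannot separate the phase models with PRCs $\Delta(\theta)$ and $\Delta(-\theta)$. By Theorem 2, the STA separates them whenever these curves differ.

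Finally, the theta neuron has $f=1+\cos\theta+I(1-\cos\theta)$ and $g=\sigma(1-\cos\theta)$. It satisfies (H) for every real bias $I$. For $I<0$ it has no limit cycle and no ordinary PRC, yet both theorems apply. More generally, (5) shows that a neuron satisfying (H) fires periodically without the stimulus exactly when $ZZ'<2$ everywhere. Within this class, the STA at a single noise level thus decides whether firing is driven by the mean input or by its fluctuations.

*Discussion-* For neurons satisfying (H), a segment of the STA and the firing rate determine the joint law of the stimulus and the spike train. They therefore determine the spike-triggered covariance and every higher spike-triggered statistic. The breakdown seen in the phase-model simulations of [1] belongs to the linear reconstruction, since the exact STA still identifies the PRC.

Several authors have developed the relation of [1] by expanding in the stimulus strength. Ota, Nomura and Aoyagi [6] obtained the PRC from an average weighted by interval length. Barreiro, Thilo and Shea-Brown [7] treated the STA of a common input, and Morinaga, Miyata and Aonishi [8] treated colored stimuli. Hesse and Schreiber [9] showed numerically how strong stimuli distort PRC estimates in conductance-based models. At finite noise, Paninski [10] computed spike-triggered averages of the integrate-and-fire cell, and Lindner [11] derived exact relations between its linear response and its spontaneous fluctuations. These papers do not address whether the STA determines the model at finite noise. The closest uniqueness theorem is that of Bal and Chou [12]. They recover one coefficient of a uniformly elliptic diffusion from its first-exit time distribution, given the other coefficient and given both on half of the domain. Here neither coefficient is known on any interval, and the diffusion degenerates at the spike and at every other zero of the PRC.

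Several of our tools have earlier sources. Making the stationary phase uniform is a standard device in data analysis [13]. The backward process (6) is a form of Siegmund's duality [14], written in its mean-return-time phase [15]. Step 3 follows the idea of Bennewitz's proof of the local Borg–Marchenko theorem [16], in which equal data produce an entire function that must vanish. Representing the solutions of one Sturm–Liouville equation through those of another is the method of transformation operators [17]. Sousa, Guerra and Yakubovich [18] used degenerate wave equations to obtain product formulas for a single operator with an entrance boundary. The additional ingredient needed here is (21), which bounds the transformation between two degenerate operators by the undifferentiated difference of their PRCs.

The results have definite limits. They concern one-dimensional models and white noise, and a strongly driven conductance-based neuron need not be one-dimensional. They do not cover a PRC that is nonzero at the spike or has a zero of infinite order, nor intrinsic noise of unknown strength. They also assume that the STA is known exactly. Step 2 is a form of analytic continuation, so we expect recovery from a short, noisy segment to be badly conditioned. Determining how many spikes are needed to resolve a given feature of the PRC at a given CV remains open.

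---

[1] G. B. Ermentrout, R. F. Galán and N. N. Urban, Phys. Rev. Lett. **99**, 248103 (2007); arXiv:0707.0245.

[2] L. Hörmander, Acta Math. **119**, 147 (1967).

[3] H. Kunita, *Stochastic Flows and Stochastic Differential Equations* (Cambridge University Press, 1990), Ch. 4.

[4] B. Ya. Levin, *Distribution of Zeros of Entire Functions* (American Mathematical Society, 1964), Ch. I.

[5] G. Lorden, Ann. Math. Statist. **41**, 520 (1970).

[6] K. Ota, M. Nomura and T. Aoyagi, Phys. Rev. Lett. **103**, 024101 (2009); arXiv:0811.1329.

[7] A. K. Barreiro, E. L. Thilo and E. Shea-Brown, arXiv:1106.0863.

[8] K. Morinaga, R. Miyata and T. Aonishi, arXiv:1409.1637.

[9] J. Hesse and S. Schreiber, arXiv:1901.04399.

[10] L. Paninski, Neural Comput. **18**, 2592 (2006).

[11] B. Lindner, Phys. Rev. Lett. **129**, 198101 (2022); arXiv:2204.00549.

[12] G. Bal and T. Chou, Inverse Problems **20**, 1053 (2004); arXiv:cond-mat/0310681.

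[13] B. Kralemann, L. Cimponeriu, M. Rosenblum, A. Pikovsky and R. Mrowka, Phys. Rev. E **77**, 066205 (2008).

[14] D. Siegmund, Ann. Probab. **4**, 914 (1976).

[15] J. T. C. Schwabedal and A. Pikovsky, Phys. Rev. Lett. **110**, 204102 (2013).

[16] C. Bennewitz, Commun. Math. Phys. **218**, 131 (2001).

[17] V. A. Marchenko, *Sturm–Liouville Operators and Applications* (Birkhäuser, 1986).

[18] R. Sousa, M. Guerra and S. Yakubovich, arXiv:1901.10357.
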